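# On Influence Cancellation, Memorization and Dimension-Free Truthful Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Regression models are often fitted to labels supplied by agents who care about the prediction at their own point. A learner that makes honest reporting optimal, without payments, must give up some accuracy. Suppose that agents minimize the expected $q$-th power of their own error. For a linear model with $d$ parameters, the best possible approximation to the least squares loss was recently found to be below $2$ when $q=1$, and equal to $d+1$ when $q=2$. In this paper we determine where the dependence on the dimension begins. For every $0<q<2$ we construct a truthful randomized mechanism whose approximation ratio depends on $q$ alone. The mechanism cancels the influence of each point on its own loss exactly, by sometimes memorizing a perturbed label of that point. We also prove a lower bound of order $\min\{d,(2-q)^{-2}\}$ for $1<q\le 2$. It follows that the squared loss is the first power loss at which the cost of truthfulness grows with the dimension.

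## 1 Introduction

An influence function measures how a loss responds to a small change in one training point [2][3]. Kounavis, Dia and Ramazanli [1] concentrate on the sign of this response, and use it to separate points to memorize from points to generalize upon. We also study the sign of an influence, in a problem they do not consider, the accuracy of regression when the labels come from self-interested agents. In this setting, the sign of a point's influence on its own loss tells its owner in which direction to lie. We remove the incentive in three steps:

- The data are subsampled and reweighted so that every point is either memorized, almost memorized, or almost without influence.
- Each point is memorized with some probability. Its label is then perturbed, so that it has influence of the opposite sign to the one it has when generalized upon.
- The perturbations are independent and have mean zero. This keeps their effects on other points from adding up with the dimension.

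Our goal is to find which individual losses $|t|^q$ permit a constant approximation to least squares. Huang et al. [7] answered this positively for $q=1$ and negatively for $q=2$. For exponents in between, the best upper bound we know of is their $d+1$. We obtain the following:

- For $1<q<2$, every design admits a truthful mechanism with ratio at most $(C/(2-q))^{14/(2-q)}$, where $C$ is an absolute constant (Theorem 1).
- For $0<q\le1$, a simpler mechanism has a ratio that depends only on $q$ (Theorem 2).
- For $1<q\le 2$, some design forces a ratio of at least $\min\{(d+1)/4,\ (2-q)^{-2}/64\}$ (Theorem 3).

## 2 Preliminaries and notation

A design is a public matrix $X\in\mathbb R^{n\times d}$. Agent $i\in[n]$ owns its $i$-th row and a private label $y_i\in\mathbb R$. Let $V$ be the column space of $X$, which we assume nonzero. Let $U$ be a matrix whose columns form an orthonormal basis of $V$, and let $u_i^\top$ be its rows. The orthogonal projector onto $V$ is $P=UU^\top$, and $P_{ii}$ is the leverage of point $i$.

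We write $e_i$ for the standard basis vectors, $A_i^\top$ for row $i$ of a matrix $A$, and $A_{TT}$ for a principal submatrix. Norms are Euclidean or spectral, and $\|y\|_w^2=\sum_i w_iy_i^2$.

A mechanism maps each reported label vector $y$ to a random vector of predictions $z(y)\in V$.

**Definition 1** ($q$-truthful mechanism). A mechanism is $q$-truthful if, for all $y\in\mathbb R^n$, $i\in[n]$ and $\Delta\in\mathbb R$:

$$\mathbb E|y_i-z_i(y)|^q\le \mathbb E|y_i-z_i(y+\Delta e_i)|^q. \tag{1}$$

**Definition 2** (Approximation ratio). A mechanism has ratio $\rho\ge1$ if, for all $y$:

$$\mathbb E\|y-z(y)\|^2\le\rho\,\|y-Py\|^2. \tag{2}$$

We denote by $\rho^*(q,d)$ the infimum of all $\rho$ such that every design with $d$ columns admits a $q$-truthful mechanism with ratio $\rho$.

For $1<q\le 2$ we set:

$$s=q-1,\qquad \eta=2-q,\qquad \psi(t)=|t|^{s}\operatorname{sign}(t).$$

## 3 Standard theory of truthful regression

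Dekel, Fischer and Procaccia [4] showed that least absolute deviations regression, with suitable tie-breaking, is group strategyproof. Chen et al. [5] compared strategyproof mechanisms with least squares. They proved a lower bound of $2$ and left the optimal ratio open. For fitting a constant, Feldman and Wilf [6] found the optimal randomized ratio $3/2$ at $q=1$, and proposed convex individual costs as a subject for further study.

The state of the art is the work of Huang et al. [7]. They give a deterministic strategyproof mechanism with ratio $d+1$, which satisfies relation (1) for every $q$. They also solve two cases exactly:

$$\rho^*(q,d)\le d+1,\qquad \rho^*(1,d)=2-\frac1{\lceil d/2\rceil+1},\qquad \rho^*(2,d)=d+1. \tag{3}$$

The case $q=1$ benefits from the corner of the absolute loss. An agent whose label is fitted exactly loses $|\Delta|$ by lying, and this can outweigh gains made in other outcomes. For $q>1$ the loss is $|\Delta|^q$, which offsets no first-order gain. All first-order gains must therefore cancel exactly, for every agent and every label vector.

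Our proofs rely on two published results.

**Fact 1** (Marcus, Spielman and Srivastava [8]). If $\sum_i v_iv_i^\top=I$ and $\|v_i\|^2\le\delta$ for all $i$, then for every positive integer $m$ the indices can be partitioned into $m$ sets $J$, each satisfying $\|\sum_{i\in J}v_iv_i^\top\|\le(m^{-1/2}+\delta^{1/2})^2$.

**Fact 2** (Kyng, Luh and Song [9]). For any finitely many vectors $v_i$ there are signs $\epsilon_i\in\{\pm1\}$ with $\|\sum_i\epsilon_iv_iv_i^\top\|\le4\|\sum_i(v_iv_i^\top)^2\|^{1/2}$.

Parts of a partition may be empty throughout.

## 4 Influence cancellation

In this section $1<q<2$.

**Definition 3** (Linear mechanism). A residual map is a matrix $A\in\mathbb R^{n\times n}$ that vanishes on $V$ and for which the range of $I-A$ lies in $V$. The self-influence of point $i$ is $h_i=1-A_{ii}$. A linear mechanism draws a residual map $A$ independently of the labels and returns $z=y-Ay$.

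**Lemma 1** (On truthfulness and influence). *A linear mechanism with $\mathbb E\|A\|^2<\infty$ is $q$-truthful if:*

$$\mathcal I_i(y):=\mathbb E\big[h_i\,\psi(A_i^\top y)\big]=0\qquad\text{for all } i \text{ and } y. \tag{4}$$

*Proof.* After reporting $y_i+\Delta$, agent $i$ has error $A_i^\top y-h_i\Delta$. By convexity:

$$|A_i^\top y-h_i\Delta|^q\ge|A_i^\top y|^q-q\Delta\, h_i\psi(A_i^\top y).$$

Taking expectations gives relation (1). ∎

Up to the factor $-q$, the quantity $\mathcal I_i$ is the influence of a report on the expected loss of its owner. The next lemma produces a residual of mean zero that has a prescribed influence.

**Lemma 2** (On reversing the sign of an influence). *Fix $i\in[n]$ and $\kappa>0$. Let $(h,a)\in\mathbb R\times V^\perp$ be a finitely supported random pair with:*

$$(\mathbb Eh^2)^{1/2}\le\frac{\eta\kappa^s}{24},\qquad(\mathbb Ea_i^2)^{1/2}\le\frac{\eta}{12\kappa}. \tag{5}$$

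*Then there is a finitely supported random vector $g\in V^\perp$ such that $\mathbb Eg=0$, $\ \mathbb E gg^\top\preceq2\kappa^2\,\mathbb E aa^\top$, and:*

$$\mathbb E\big[(1-g_i)\psi(g^\top y)\big]=-\mathbb E\big[h\,\psi(a^\top y)\big]\qquad\text{for all } y. \tag{6}$$

*Proof.* Let $\xi$ equal $1$ with probability $2/3$ and $-2$ with probability $1/3$. Then $\mathbb E\xi=0$, $\mathbb E\xi^2=2$ and $\mathbb E|\xi|^q\le2$. Since $2^s\le1+s$, we also have:

$$b:=\mathbb E\psi(\xi)=\frac{2-2^s}{3}\ge\frac\eta3.$$

Put $\mu=b\kappa^s/8$. Relation (5) gives $\mathbb Eh^2\le\mu^2$ and $\mathbb Ea_i^2\le(b/(4\kappa))^2$. For each value of $(h,a)$ define:

$$p=\frac14\Big(1+\frac{h^2}{\mu^2}\Big)+\frac{2|h|}{b}\Big(\frac{4|a_i|}{b}\Big)^{s},\qquad \sigma_0=\Big(\frac{2|h|}{bp}\Big)^{1/s}.$$

The Cauchy–Schwarz and Jensen inequalities give $\mathbb Ep\le\frac12+\frac{2\mu}{b}\kappa^{-s}=\frac34$. The second term of $p$ ensures that $|a_i|\sigma_0\le b/4$.

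Consider the continuous function:

$$\varphi(\sigma)=\mathbb E_\xi\big[(1-\sigma\xi a_i)\psi(\sigma\xi)\big]=b\,\psi(\sigma)-a_i|\sigma|^q\,\mathbb E|\xi|^q.$$

It satisfies $\varphi(\sigma_0)\ge b\sigma_0^s/2=|h|/p$, and likewise $\varphi(-\sigma_0)\le-|h|/p$. We may therefore choose $\sigma=\sigma(h,a)\in[-\sigma_0,\sigma_0]$ with $\varphi(\sigma)=-h/p$.

To generate $g$, select each value of $(h,a)$ with its original probability multiplied by $p$. Then draw $\xi$ independently and set $g=\sigma\xi a$. With the remaining probability set $g=0$. Clearly $\mathbb Eg=0$. As $\psi$ is multiplicative, the left side of (6) equals $\mathbb E[p\,\varphi(\sigma)\psi(a^\top y)]$, which proves (6).

Finally, $\mathbb Egg^\top=2\,\mathbb E[p\sigma^2aa^\top]$. From $p\ge\frac14\max\{1,|h|/\mu\}^2$ and $2-s\ge1$ we get $p^{1-s/2}\ge|h|/(4\mu)$. Hence:

$$p\sigma^2\le\Big(\frac{2|h|}{b\,p^{1-s/2}}\Big)^{2/s}\le\Big(\frac{8\mu}{b}\Big)^{2/s}=\kappa^2. \qquad ∎$$

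The assumption $q<2$ helps in two ways. It makes $b$ positive. It also means that a small influence $\mu$ is cancelled by a perturbation of order $\mu^{1/s}$, which is much smaller than $\mu$.

## 5 Regular designs

We fix, once and for all, an integer $m$ so large that:

$$\beta:=1-\Big(m^{-1/2}+(1-1/2352)^{1/2}\Big)^2>0.$$

Both $m$ and $\beta$ are absolute constants.

**Definition 4** (Regular design). A design is regular if $[n]$ has a partition $B^1,\dots,B^m$ with $P_{B^lB^l}\succeq\beta I$ for every $l$.

We reduce every design to a regular one by keeping a weighted subset with nearly the same Hessian. The method is repeated halving, as used in [10] and, for randomized least squares, in [11].

**Lemma 3** (On splitting a Hessian). *Let $Z=\sum_iv_iv_i^\top\preceq I$ and $\|v_i\|^2\le\delta$. Let $N$ be a power of two with $14\sqrt{N\delta}\le1$. Then the indices can be partitioned into $N$ sets $J$, each satisfying:*

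$$\Big\|N\sum_{i\in J}v_iv_i^\top-Z\Big\|\le14\sqrt{N\delta}.$$

*Proof.* After $j$ rounds of halving, associate with each part $J$ the matrix $Z_J=2^j\sum_{i\in J}v_iv_i^\top$. Suppose $\|Z_J\|\le2$. Fact 2, applied to the vectors $2^{j/2}v_i$, splits $J$ into two parts whose matrices differ from $Z_J$ by at most $4(2^{j+1}\delta)^{1/2}$. These errors sum over $j<\log_2N$ to at most $14\sqrt{N\delta}\le1$. So the bound $\|Z_J\|\le2$ persists, and the claim follows. ∎

**Lemma 4** (On the reduction to regular designs). *Let $q>0$. If every regular design admits a $q$-truthful mechanism with ratio $\rho$, then every design admits one with ratio $4\rho+5$.*

*Proof.* Choose a power of two $N$ so large that $\delta_0=1/(784N)$ is at most every nonzero $\|u_i\|^2$. Replace each nonzero $u_i$ by $n_i=\lceil\|u_i\|^2/\delta_0\rceil$ copies of $u_i/\sqrt{n_i}$. Their squared norms lie in $[\delta_0/2,\delta_0]$.

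Apply Lemma 3 and select one of the $N$ parts uniformly. Let $\omega_i$ be $N/n_i$ times the number of selected copies of $u_i$, and let $\omega_i=0$ if $u_i=0$. Then:

$$\mathbb E\omega_i\le1,\qquad \tfrac12I\preceq\sum_i\omega_iu_iu_i^\top\preceq\tfrac32I,\qquad \omega_i\|u_i\|^2\ge\tfrac1{1568}\ \text{ if }\omega_i>0. \tag{7}$$

Consider the design with rows $\sqrt{\omega_i}\,u_i^\top$, for $\omega_i>0$, and let $P'$ be its projector. By (7), all its leverages are at least $1/2352$. Apply Fact 1 to the vectors $(I-P')e_i$, within the range of $I-P'$. This gives $m$ parts $B$ with $\|(I-P')_{BB}\|\le1-\beta$, so the design is regular.

Run its mechanism on the labels $\sqrt{\omega_i}\,y_i$. The output determines a unique coefficient vector $\theta$, and we return $z=U\theta$. Given $\omega$, unselected agents have no effect on $z$, and the loss of each selected agent is only rescaled. The mechanism is thus $q$-truthful.

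Write $y=U\theta^*+r$ with $r\perp V$. By (7):

$$\|y-z\|^2=\|r\|^2+\|\theta-\theta^*\|^2\le\|r\|^2+4\|y-z\|_\omega^2+4\|r\|_\omega^2.$$

Given $\omega$, the expectation of $\|y-z\|^2_\omega$ is at most $\rho\|r\|_\omega^2$. Since $\mathbb E\|r\|^2_\omega\le\|r\|^2$, the ratio is at most $4\rho+5$. ∎

## 6 Memorized, released and light points

Let $M\ge8$ be a power of two, and set:

$$\Gamma=1+\frac{2M}{\beta},\qquad \delta=(\Gamma M)^{-2},\qquad L=\Gamma^2M,\qquad 0<\varepsilon\le\delta. \tag{8}$$

We now reweight a regular design so that, outside one block, every leverage is close to $1$ or to $0$. The weights are chosen by maximizing a determinant, a device familiar from volumetric spanners [12].

**Lemma 5** (On separating memorization from generalization). *Let $B$ be one of the blocks of a regular design. There is a partition $[n]=B\cup S_1\cup\dots\cup S_M\cup O$ with the following property. Put $S=\bigcup_kS_k$, and let $w_i=1$ on $B\cup S$ and $w_i=\varepsilon$ on $O$. For each $k\in[M]$ there is a residual map $R$ such that:*

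1. *$R_i=0$ for every $i\in T:=B\cup(S\setminus S_k)$.*
2. *For $j\in S_k$ and $o\in O$, $\ \|R_j\|^2\le M^{-2}$ and $R_{jo}^2\le\varepsilon M^{-2}$.*
3. *For $j\in O$, $\ \|e_j-R_j\|^2\le L^2$ and $(1-R_{jj})^2\le\varepsilon L^2$.*
4. *$\|Ry\|_w^2\le\Gamma^2\|y\|^2$ for all $y$, and $\|Re_i\|_w^2\le M^{-2}$ for $i\in S$.*

*Proof.* Each set $S\subseteq[n]\setminus B$ defines a set $O$, a weight matrix $W=\operatorname{diag}(w)$ and a Hessian $H=U^\top WU$, with $0\prec H\preceq I$. Choose $S$ to maximize $\delta^{|S|}\det H$. Define the projectors:

$$\hat P=W^{1/2}UH^{-1}U^\top W^{1/2},\qquad Q=I-\hat P.$$

Removing $i$ from $S$ multiplies $\det H$ by $1-(1-\varepsilon)\hat P_{ii}$, so this factor is at most $\delta$. Adding $j\in O$ multiplies it by $1+(1-\varepsilon)\hat P_{jj}/\varepsilon$, so this factor is at most $1/\delta$. Since $\varepsilon\le\delta$:

$$\|Qe_i\|^2\le\delta\quad(i\in S),\qquad \|\hat Pe_j\|^2\le\varepsilon/\delta\quad(j\in O). \tag{9}$$

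For $J\subseteq[n]$ write $Z_J=\sum_{i\in J}Qe_ie_i^\top Q$, so that $\|Z_J\|=\|Q_{JJ}\|$. From $H\preceq I$ we get $\hat P_{BB}\succeq P_{BB}\succeq\beta I$, and hence $\|Z_B\|\le1-\beta$.

By (8) and $M\ge8$, we have $14\sqrt{M\delta}\le\beta/2$. Lemma 3 therefore partitions $S$ into $S_1,\dots,S_M$ with $\|MZ_{S_k}-Z_S\|\le\beta/2$. Consequently:

$$Z_T\preceq\frac1MZ_B+\Big(1-\frac1M\Big)(Z_B+Z_S)+\frac{\beta}{2M}I\preceq\Big(1-\frac\beta{2M}\Big)I.$$

Thus $\hat P_{TT}\succeq\frac{\beta}{2M}I$. Let $D$ be $(\hat P_{TT})^{-1}$, padded with zeros to size $n\times n$. Then $1+\|D\|\le\Gamma$. Define:

$$\hat R=(I-\hat PD)Q,\qquad R=W^{-1/2}\hat RW^{1/2}. \tag{10}$$

Since $\hat R\hat P=0$ and $I-\hat R=\hat P(I+DQ)$, the matrix $R$ is a residual map. Its entries are $R_{ji}=\hat R_{ji}\sqrt{w_i/w_j}$. We check the four statements in turn.

For $i\in T$ we have $e_i^\top\hat PD=e_i^\top$, which gives statement 1.

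For $j\in S_k$ we have $e_j^\top D=0$, so $e_j^\top\hat R=e_j^\top Q(I+DQ)$. By (9), this row has squared norm at most $\Gamma^2\delta=M^{-2}$. This gives statement 2.

For $j\in O$, row $j$ of $I-\hat R$ has squared norm at most $\Gamma^2\varepsilon/\delta=\varepsilon L^2$. Passing from $\hat R$ to $R$ keeps the diagonal and multiplies squared entries by at most $1/\varepsilon$. This gives statement 3.

Finally, $\|Ry\|_w=\|\hat RW^{1/2}y\|\le\Gamma\|QW^{1/2}y\|$, which with (9) gives statement 4. ∎

We call the points of $T$ *memorized*, those of $S_k$ *released*, and those of $O$ *light*. The model generalizes upon the last two kinds. As $\varepsilon$ decreases, the self-influence of a light point tends to zero, while the bound $L$ on its dependence on the other labels stays fixed.

A *configuration* is a pair $(l,k)\in[m]\times[M]$. It refers to the objects of Lemma 5 for the block $B^l$ and the released set $S_k^l$. The sets $S^l$ and $O^l$, and the weights $w$, depend on $l$ only.

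## 7 On the existence of dimension-free mechanisms

Fix a configuration with residual map $R$. Give each memorized point $i$ a random *target* $t_i\in V^\perp$, and apply the fit to the labels obtained by replacing $y_i$ with $y_i-t_i^\top y$. The resulting residual map is:

$$A=I-(I-R)\Big(I-\sum_{i\in T}e_it_i^\top\Big).$$

Its rows are:

$$A_i=t_i\quad(i\in T),\qquad A_j=R_j-\sum_{i\in T}R_{ji}t_i\quad(j\notin T). \tag{11}$$

If the targets are independent and have mean zero, then for $j\notin T$:

$$\mathbb EA_j=R_j,\qquad \mathbb E A_jA_j^\top=R_jR_j^\top+\sum_{i\in T}R_{ji}^2\,\mathbb Et_it_i^\top. \tag{12}$$

We thus control the residuals of the memorized points completely. Using them to cancel influence disturbs the other points, so the cancellation is repeated over infinitely many levels.

**Theorem 1** (On exponents between one and two). *There is an absolute constant $C$ such that, for every $1<q<2$, every design admits a $q$-truthful mechanism with ratio at most:*

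$$\Big(\frac{C}{2-q}\Big)^{14/(2-q)}.$$

*Proof.* By Lemma 4 it suffices to treat regular designs. Choose a power of two $M\in[100/\eta,200/\eta]$, take $\Gamma,\delta,L$ from (8), and set:

$$\kappa=\Big(\frac{\eta}{288\,mL^2}\Big)^{1/\eta},\qquad \varepsilon=(4L\kappa)^2. \tag{13}$$

Since $\kappa\le\eta/(288mL^2)$, we have $\varepsilon\le\delta$.

For each level $\nu=0,1,2,\dots$ and each configuration $(l,k)$, we construct independent, finitely supported targets of mean zero. They will satisfy, for all $i\in T$, $o\in O^l$ and $y\in\mathbb R^n$:

$$\mathbb E\|t_i\|^2\le1,\qquad \mathbb E(t_i^\top e_o)^2\le\varepsilon, \tag{14}$$

$$\sum_{i\in B^l}\mathbb E(t_i^\top y)^2\le\|y\|^2,\qquad \sum_{i\in T\cap S^l}\mathbb E(t_i^\top y)^2\le\Gamma^2M^2\|y\|^2. \tag{15}$$

At level $0$ all targets are zero. Suppose that level $\nu$ has been constructed.

*Step 1: bounds at level $\nu$.* We combine relations (12), (14) and (15) with Lemma 5. For a released point $j$ and $o\in O^l$, statement 2 gives:

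$$\mathbb E\|A_j\|^2\le2M^{-2},\qquad \mathbb EA_{jo}^2\le2\varepsilon M^{-2}. \tag{16}$$

For a light point $j$, statement 3 gives $\sum_{i\in T}R_{ji}^2\le L^2$, and hence:

$$\mathbb E\|A_j\|^2\le(1+L)^2+L^2\le5L^2, \tag{17}$$

$$\mathbb Eh_j^2=(1-R_{jj})^2+\sum_{i\in T}R_{ji}^2\,\mathbb E(t_i^\top e_j)^2\le2\varepsilon L^2. \tag{18}$$

Statement 4 bounds $\|Re_i\|_w^2$ by $\Gamma^2$ on $B^l$ and by $M^{-2}$ on $S^l$. Therefore:

$$\sum_{j\notin T}w_j\,\mathbb E(A_j^\top y)^2\le\|Ry\|_w^2+\sum_{i\in T}\|Re_i\|_w^2\,\mathbb E(t_i^\top y)^2\le3\Gamma^2\|y\|^2. \tag{19}$$

*Step 2: cancelling the influence of released points.* Let $i\in S^l_{k'}$. Draw $A$ from level $\nu$ in configuration $(l,k')$, where $i$ is released, and form the pair:

$$(h,a)=\Big(\frac{2h_i}{M-1},\,A_i\Big).$$

By (16), $(\mathbb Ea_i^2)^{1/2}\le\sqrt2/M\le\eta/12$ and $(\mathbb Eh^2)^{1/2}\le4/(M-1)\le\eta/24$. So Lemma 2 applies with its parameter equal to $1$. We use the law of its output for $t_i$ at level $\nu+1$, in each of the $M-1$ configurations $(l,k)$ with $k\ne k'$.

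Second moments grow by a factor of at most $2$, and $O^l$ is the same in all these configurations. Thus (16) implies (14) for these targets. Summing (19) over $k'\neq k$ gives:

$$\sum_{i\in T\cap S^l}\mathbb E(t_i^\top y)^2\le6(M-1)\Gamma^2\|y\|^2\le\Gamma^2M^2\|y\|^2.$$

This is the second part of (15).

*Step 3: cancelling the influence of light points.* Let $i\in B^l$. Draw a uniformly random configuration $(l',k')$, and draw $A$ from level $\nu$ in that configuration. Set $(h,a)=(2mh_i,A_i)$ if $i\in O^{l'}$, and $(h,a)=(0,0)$ otherwise. By (13), (17) and (18):

$$(\mathbb Eh^2)^{1/2}\le3mL\sqrt\varepsilon=12mL^2\kappa=\frac{\eta\kappa^s}{24},\qquad(\mathbb Ea_i^2)^{1/2}\le\sqrt5L\le\frac\eta{12\kappa}.$$

So Lemma 2 applies with parameter $\kappa$. We use the law of its output for $t_i$ at level $\nu+1$, in all $M$ configurations $(l,k)$.

Relation (17) gives $\mathbb E\|t_i\|^2\le10\kappa^2L^2\le\varepsilon$, which implies (14). Light points have weight $\varepsilon$, so averaging (19) over $(l',k')$ gives:

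$$\sum_{i\in B^l}\mathbb E(t_i^\top y)^2\le2\kappa^2\cdot\frac{3\Gamma^2}{\varepsilon}\|y\|^2\le\|y\|^2.$$

This is the first part of (15). Drawing the targets of each configuration independently completes level $\nu+1$.

*Step 4: the mechanism and its ratio.* The mechanism draws level $\nu$ with probability $2^{-\nu-1}$, then a uniform configuration, then the targets. It returns $y-Ay$.

By (11), (15) and (19), in every level and configuration:

$$\mathbb E\|Ay\|^2\le\Big(1+\Gamma^2M^2+\frac{3\Gamma^2}\varepsilon\Big)\|y\|^2\le\frac{5\Gamma^2}{\varepsilon}\|y\|^2\le\kappa^{-2}\|y\|^2. \tag{20}$$

Since $Ay=A(y-Py)$, the ratio is at most $\kappa^{-2}$. As $L=O(\eta^{-3})$, the ratio $4\kappa^{-2}+5$ supplied by Lemma 4 is at most $(C/\eta)^{14/\eta}$.

*Step 5: truthfulness.* Fix $i$ and $y$. Let $\mathbb E_\nu$ denote expectation at level $\nu$ with a uniform configuration, and put:

$$J_\nu=\mathbb E_\nu\big[h_i\psi(A_i^\top y)\,\mathbf 1(i\notin T)\big].$$

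By (20), the sequence $J_\nu$ is bounded. When $i$ is memorized, relation (11) gives $A_i=t_i$ and $h_i=1-t_i^\top e_i$. Its contribution is then zero at level $0$, and is given by (6) at level $\nu+1$.

In Step 2, each of $M-1$ configurations contributes $-2/(M-1)$ times the contribution of the configuration in which $i$ is released. In Step 3, configurations of total probability $1/m$ contribute $-2m$ times the part of $J_\nu$ in which $i$ is light. These cover all configurations in which $i$ is memorized. Hence:

$$\mathbb E_{\nu+1}\big[h_i\psi(A_i^\top y)\,\mathbf 1(i\in T)\big]=-2J_\nu.$$

Summing over the levels:

$$\mathcal I_i(y)=\sum_{\nu\ge0}2^{-\nu-1}J_\nu-\sum_{\nu\ge0}2^{-\nu-2}\cdot2J_\nu=0.$$

By Lemma 1 the mechanism is $q$-truthful. ∎

For concave losses no cancellation is needed, and level $0$ suffices.

**Theorem 2** (On exponents up to one). *There is an absolute constant $C$ such that, for every $0<q\le1$, every design admits a $q$-truthful mechanism with ratio at most $C^{1/q}$.*

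*Proof.* On a regular design take $M=8$ and $\varepsilon=\min\{\delta,\ m^{-2/q}L^{-2}\}$. Use the residual map $R$ of a uniformly random configuration. By statement 4 of Lemma 5, the ratio is at most $\Gamma^2/\varepsilon$.

Let agent $i$ misreport by $\Delta$. If $i$ is memorized, the agent's loss rises by $|\Delta|^q$. Otherwise it falls by at most $|h_i|^q|\Delta|^q$, by subadditivity of $|t|^q$. Lemma 5 gives $|h_i|^q\le2$ for a released point and $|h_i|^q\le1/m$ for a light point.

Average the change in loss over $k$. The result is $|\Delta|^q$ for the one $l$ with $i\in B^l$. It is at least $\frac{7-2}{8}|\Delta|^q$ if $i\in S^l$, and at least $-|\Delta|^q/m$ if $i\in O^l$. The sum over $l$ is nonnegative, and Lemma 4 completes the proof. ∎

## 8 On the growth of the ratio near the squared loss

We next show that the ratio must diverge as $q$ approaches $2$. The proof chains truthfulness inequalities along a sequence of label vectors, as in the facility location bound of [6]. At $q=2$ it recovers the bound $d+1$ of [7].

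**Theorem 3** (On a lower bound). *Let $1<q\le2$ and $n=d+1$, and let $X$ have column space $V=\{z:\sum_iz_i=0\}$. The ratio $\rho$ of every $q$-truthful mechanism for $X$, linear or not, satisfies:*

$$\frac{\rho}{d+1}+2q\eta\sqrt\rho\ \ge\ \frac q2. \tag{21}$$

*In particular, $\rho^*(q,d)\ge\min\{(d+1)/4,\ \eta^{-2}/64\}$.*

*Proof.* We first note that:

$$|\psi(x)-x|\le\eta(1+x^2)\qquad(x\in\mathbb R). \tag{22}$$

For $0\le x\le1$ this follows from $x\le x^{1-\eta}\le(1-\eta)x+\eta$. For $x\ge1$ it follows from $0\le x-x^{1-\eta}\le\eta x\ln x$. Negative $x$ follow by symmetry.

Write $r(y)=y-z(y)$. Fix a positive integer $K$ and put $c=\sqrt\rho\,K/n$. If $\sum_iy_i=k$ with $0\le k\le K$, the least squares loss is $k^2/n$. By relation (2) and Jensen's inequality:

$$\sum_ir_i=k,\qquad\sum_i\mathbb Er_i^2\le nc^2,\qquad\sum_i\mathbb E|r_i|^q\le nc^q. \tag{23}$$

For a positive integer $N$, define the sets of equal cardinality:

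$$Y_k=\Big\{y\in\mathbb Z^n:\ 1\le y_1,\dots,y_{n-1}\le N,\ \ \sum_iy_i=k\Big\}.$$

Let $\langle\cdot\rangle_k$ denote the average over $y\in Y_k$ and over the randomness of the mechanism. Put $G_k=\sum_i\langle|r_i|^q\rangle_k$.

An agent with label $y_i-1$ does not gain by reporting $y_i$, so:

$$\mathbb E|r_i(y-e_i)|^q\le\mathbb E|r_i(y)-1|^q.$$

The translate $Y_k-e_i$ contains all of $Y_{k-1}$ except a fraction of at most $1/N$. Using (23) for that fraction, and then convexity, we get for $1\le k\le K$:

$$G_k-G_{k-1}\ge\sum_i\big\langle|r_i|^q-|r_i-1|^q\big\rangle_k-\frac{n^2c^q}N\ge q\sum_i\langle\psi(r_i-1)\rangle_k-\frac{n^2c^q}{N}.$$

Apply (22) with $x=(r_i-1)/c$. Since (23) gives $\sum_i\mathbb E(r_i-1)^2\le nc^2+n$:

$$\sum_i\langle\psi(r_i-1)\rangle_k\ge c^{q-1}\Big(\frac{k-n}{c}-\eta n(2+c^{-2})\Big).$$

Sum over $k=1,\dots,K$, use $G_K-G_0\le nc^q$, and let $N\to\infty$. After dividing by $nKc^{q-1}$:

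$$\frac{\sqrt\rho}{n}\ge q\Big(\frac{(K+1)/2-n}{\sqrt\rho\,K}-\eta(2+c^{-2})\Big).$$

Letting $K\to\infty$ proves (21). One of the two terms on the left of (21) is at least $q/4$, which gives the last claim. ∎

**Corollary 1** (On the threshold exponent). *For $0<q\le2$, the ratio $\rho^*(q,d)$ is bounded in $d$ if and only if $q<2$.*

## 9 Discussion

The separation that Huang et al. [7] found between absolute and squared individual losses occurs exactly at $q=2$. A corner in the loss is therefore not needed for a constant ratio. For every $1<q<2$ the loss is differentiable and strictly convex, and the bound $d+1$ can still be replaced by a constant, on every design and for any number of agents.

Three questions remain open. First, as $q$ approaches $2$, our bounds place $\sup_d\rho^*(q,d)$ between $\eta^{-2}/64$ and $(C/\eta)^{14/\eta}$, and we do not know its true growth. Second, Theorem 1 is an existence result. Its mechanism depends on $q$, has large constants, and is not claimed to run in polynomial time. Third, we do not treat $q>2$. There the perturbation that cancels a small influence is larger than the influence itself, so Step 3 of our proof does not apply.

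## References

[1] M. Kounavis, O. Dia and I. Ramazanli, "On Influence Functions, Classification Influence, Relative Influence, Memorization and Generalization", arXiv:2305.16094, 2023.

[2] F. R. Hampel, "The influence curve and its role in robust estimation", Journal of the American Statistical Association, 69(346):383–393, 1974.

[3] P. W. Koh and P. Liang, "Understanding Black-box Predictions via Influence Functions", ICML, 2017.

[4] O. Dekel, F. Fischer and A. D. Procaccia, "Incentive compatible regression learning", Journal of Computer and System Sciences, 76:759–777, 2010.

[5] Y. Chen, C. Podimata, A. D. Procaccia and N. Shah, "Strategyproof Linear Regression in High Dimensions", EC, 2018. arXiv:1805.10693.

[6] M. Feldman and Y. Wilf, "Strategyproof facility location and the least squares objective", EC, 2013. Preprint arXiv:1108.1762.

[7] Y. Huang, Y. Pan, M. Mitzenmacher, M. Tambe and Y. Chen, "Tight Efficiency Guarantees for Strategyproof Linear Regression", arXiv:2609.33976, 2026.

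[8] A. W. Marcus, D. A. Spielman and N. Srivastava, "Interlacing families II: Mixed characteristic polynomials and the Kadison–Singer problem", Annals of Mathematics, 182(1):327–350, 2015.

[9] R. Kyng, K. Luh and Z. Song, "Four deviations suffice for rank 1 matrices", Advances in Mathematics, 375, 2020.

[10] S. Nitzan, A. Olevskii and A. Ulanovskii, "Exponential frames on unbounded sets", Proceedings of the American Mathematical Society, 144, 2016.

[11] M. Dolbeault and A. Cohen, "Optimal pointwise sampling for $L^2$ approximation", Journal of Complexity, 68, 2022.

[12] A. Bhaskara, S. Mahabadi and A. Vakilian, "Tight Bounds for Volumetric Spanners and Applications", NeurIPS, 2023.
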